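\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\EO}{\mathrm{EO}_k}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Kernel-based Equalized Odds Revisited:\\
Short Proofs of the Fairness Trade-off and Its Uniform Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

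\begin{abstract}
Ni and Huo (2025) used a kernel statistic, $\EO$, to quantify the conflict
among independence, separation, and calibration in fair representation
learning. We give shorter proofs of their trade-off and of the uniform
concentration inequality that accompanies it. The separation bound is the
triangle inequality for three distributions. The calibration bound follows from
one bounded test function, holds for every predictor, and needs no auxiliary
kernels. For concentration, we write the estimator as an average over matchings
of the pooled sample. This reduces the problem to sums of independent terms and
improves both constants. We also show that their calibration theorem omits a
normalization of the label kernel. We prove it under that normalization, show
that it fails otherwise, and give the corrected constant.
\end{abstract}

\section{Introduction}
A decision rule that is fair by one standard is often unfair by another. Let
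$X$ be an input, $S\in\{0,1\}$ a sensitive attribute, and $Y\in\{0,1\}$ a
target.

\medskip\noindent{\bf Fair Representation Learning}.
An encoder produces $Z=f(X)$, and a predictor $h$ outputs
$\widehat Y\sim\operatorname{Bernoulli}(h(Z))$. Three requirements are common.
\begin{itemize}
\item {\bf Independence} asks for equal acceptance rates in the two groups. Its
violation is the demographic parity gap $\DP$.
\item {\bf Separation}, or Equalized Odds (EO, \cite{hardt}), asks for the same
within each label class. Ni and Huo \cite{NH25} measure its violation by $\EO$,
a Maximum Mean Discrepancy (MMD) between two mixtures.
\item {\bf Calibration} asks that a score mean the same in both groups. Its
violation is measured by the disparity $\DC$ of \cite{shen}.
\end{itemize}

\noindent{\bf Conflicting Fairness Objectives}.
These requirements conflict when the base rates differ
\cite{kleinberg,chouldechova}. Let $\Delta$ be the base-rate gap, $\beta$ the
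MMD between the two label classes of group $S=1$, and $\cH$ the predictors
obtained from a ball in a reproducing kernel Hilbert space (RKHS). For a kernel
bounded by $1/4$, the main result of \cite{NH25} is that
$\sup_{h\in\cH}\DP(h)=\EO$ if $Y\Perp S$, and that in general
\begin{equation}\label{eq:main}
 c\,\sup_{h\in\cH}\DC(h)\;\ge\;\sup_{h\in\cH}\DP(h)\;\ge\;|\Delta\beta-\EO|.
\end{equation}
Their constant $c$ depends on two further kernels, one on scores and one on
labels.

\subsection{Main Contribution: Three Short Arguments}
The trade-off \eqref{eq:main} combines Theorems 2.5 and 2.6 of \cite{NH25}.
Their remaining theorem, Theorem 2.10, controls the estimation of $\EO$ and is
quoted from \cite{NH24}. We treat all three, using no result from either paper.

\medskip\noindent{\bf A Triangle}.
One of the two mixtures that define $\EO$ is just the law of $Z$ in group $0$.
Hence $\EO$, $\Delta\beta$, and the MMD between the groups are the sides of one
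triangle (Theorem~\ref{thm:eo}). This removes the mean embeddings and the
four-term expansion from the earlier proof. That proof was already short, so
the saving here is modest.

\medskip\noindent{\bf A Test Function}.
The earlier route from $\DC$ to $\DP$ passes through a total variation lemma, a
tensor product RKHS, a Gram matrix computation, and a joint supremum over two
RKHS balls. Integrating the centered score $h(Z)-\frac12$ replaces all of these
and gives $c=2$ with no side conditions. The intermediate kernel inequalities
take one more line each (Theorem~\ref{thm:cal}).

\medskip\noindent{\bf A Random Matching}.
The unbiased estimator of $\EO^2$ is an average of sums over disjoint pairs of
observations, in which all weights have the same magnitude
(Lemma~\ref{lem:match}). The textbook argument for independent sums then gives
uniform concentration (Theorem~\ref{thm:uniform}). No concentration theory for
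nonlinear two-sample statistics has to be developed.

\subsection{Related Works: Earlier Proofs and Borrowed Ideas}
The closest proof of the separation bound outside \cite{NH25} is due to Smola
and Smola \cite{smola}. They use the same expansion in class-conditional mean
embeddings, and their bound has the larger of the two class-conditional MMDs in
place of $\EO$. Our triangle is a regrouping of that expansion. Triangle
inequalities were used for fairness lower bounds by Zhao and Gordon \cite{ZG},
and $\DP\le\Delta$ under exact separation appears in \cite{zhao}. Bounding a
difference of expectations by total variation is classical. Shen et al.\
\cite{shen} proved the companion bound $\DC\ge\Delta/2$, and the comparison of
MMD with total variation is in \cite{sri}.

The concentration bound is derived in \cite{NH24} from a general inequality for
two-sample statistics, which builds on Maurer and Pontil \cite{MP}. The method
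of \cite{MP} uses second-order difference seminorms, an averaged telescoping
decomposition, and an induction over coordinates. It ends with Gaussian
comparison and bounded differences. We keep the last two steps and replace the
rest by Lemma~\ref{lem:match} and ordinary symmetrization. A different kind of
bound, based on covering numbers, is given in \cite{wei}.

Averaging over independent blocks is Hoeffding's idea \cite{hoeffding}. It was
extended to fractional covers in \cite{janson}, applied to suprema in
\cite{CLV}, and applied to a single MMD in \cite{gretton}. What we add is the
choice of blocks. The usual blocks for MMD have four observations. With them,
our estimates would give the coefficient $8\sqrt{2\pi}$, whereas \cite{NH25}
states $6\sqrt{2\pi}$ for equal sample sizes. Blocks of two observations give
$8\sqrt\pi$, which is smaller than both.

\section{Main Theoretical Results}
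Section~\ref{sec:def} fixes the definitions, Section~\ref{sec:trade} states the
trade-off, and Section~\ref{sec:conv} states the estimation guarantee. All
kernels and functions are measurable.

\subsection{Kernel-based EO Constraint}\label{sec:def}
Let $k$ be a reproducing kernel on $\cZ$ with RKHS $\cH_k$ and
$\sup_z k(z,z)\le\nu$, where $\nu>0$. For a finite signed measure $\rho$, put
\[
 \|\rho\|_k:=\sup_{\|g\|_{\cH_k}\le1}\Big|\int g\,d\rho\Big|.
\]
This is a seminorm, and $\|P-Q\|_k$ is the MMD between $P$ and $Q$. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 |g(z)|=|\langle g,k(\cdot,z)\rangle|\le\sqrt\nu\,\|g\|_{\cH_k},
 \qquad |k(z,z')|\le\nu .
\end{equation}
Therefore the predictor class of \cite{NH25},
\[
 \cH:=\Big\{\frac12+\frac{g}{2\sqrt\nu}\;:\;\|g\|_{\cH_k}\le1\Big\},
\]
consists of functions with values in $[0,1]$.

Let $P_s$ be the law of $Z$ given $S=s$, and $P_s^y$ its law given $S=s$ and
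$Y=y$. Write
\[
 p_{y|s}:=\Pr(Y=y\mid S=s),\qquad \Delta:=|p_{0|0}-p_{0|1}|,\qquad
 \beta:=\|P_1^0-P_1^1\|_k .
\]

\begin{definition}[Fairness Measures, \cite{NH25,shen}]\label{def:fair}
For $h:\cZ\to[0,1]$, let $R_h$ be the law of $(h(Z),Y)$ given $S=0$ minus its
law given $S=1$, and let $|R_h|$ be the variation measure of $R_h$. Define
\begin{gather*}
 \DP(h):=\Big|\int h\,d(P_0-P_1)\Big|,\qquad
 \DC(h):=\tfrac14\,|R_h|\big([0,1]\times\{0,1\}\big),\\
 \EO:=\big\|(p_{0|0}P_0^0+p_{1|0}P_0^1)-(p_{0|0}P_1^0+p_{1|0}P_1^1)\big\|_k .
\end{gather*}
\end{definition}
When the score is discrete or has a density, $\DC$ is the sum or integral of
absolute differences written in \cite{NH25}.

\subsection{Accuracy-Fairness Trade-off}\label{sec:trade}
The first result contains all three assertions of \cite[Theorem 2.5]{NH25},
together with an upper bound.

\begin{theorem}[Independence and EO]\label{thm:eo}
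We have $\sup_{h\in\cH}\DP(h)=(2\sqrt\nu)^{-1}\|P_0-P_1\|_k$ and
\[
 |\Delta\beta-\EO|\;\le\;\|P_0-P_1\|_k\;\le\;\Delta\beta+\EO .
\]
In particular, $\sup_{h\in\cH}\DP(h)=(2\sqrt\nu)^{-1}\EO$ if $Y\Perp S$.
\end{theorem}
The proof is in Appendix~\ref{app:eo}.

\begin{theorem}[Independence and Calibration]\label{thm:cal}
Every predictor $h:\cZ\to[0,1]$ satisfies
\begin{equation}\label{eq:direct}
 2\,\DC(h)\ge\DP(h).
\end{equation}
Further, let $k_1$ and $k_2$ be reproducing kernels on $[0,1]$ and $\{0,1\}$,
bounded on the diagonal by $\nu_1$ and $\nu_2$. Suppose $\cH_{k_1}$ contains
the identity $\id$. Let $\kappa$ be the norm of the constant function $\one$ in
$\cH_{k_2}$, with $\kappa=\infty$ if $\one\notin\cH_{k_2}$. Then
\begin{equation}\label{eq:chain}
 \DC(h)\;\ge\;\frac{\|R_h\|_{k_1\otimes k_2}}{4\sqrt{\nu_1\nu_2}}
 \;\ge\;\frac{\DP(h)}{4\sqrt{\nu_1\nu_2}\;\kappa\,\|\id\|_{\cH_{k_1}}}.
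\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:cal}.

Taking $\nu=1/4$ in Theorem~\ref{thm:eo} and the supremum over $\cH$ in
\eqref{eq:direct} proves the trade-off \eqref{eq:main} with $c=2$.

Taking the supremum in \eqref{eq:chain} gives \cite[Theorem 2.6]{NH25}, except
that the factor $\kappa$ is absent there. The proof in \cite{NH25} evaluates
$\kappa$ as $1$, which is not true in general: the kernel
$k_2(y,y')=\one\{y=y'\}$ has $\kappa=\sqrt2$. For $\kappa\le1$,
\eqref{eq:chain} implies the statement as printed. For every other label
kernel that statement is false, as the next result shows.

\begin{proposition}[Necessity of the Normalization]\label{prop:nec}
Suppose $\kappa>1$, $k$ is characteristic, and $\cZ$ has at least two points.
There are a bounded characteristic kernel $k_1$ with $\id\in\cH_{k_1}$ and a
law of $(Z,Y,S)$ such that
\[
 \sup_{h\in\cH}\|R_h\|_{k_1\otimes k_2}
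 <\|\id\|_{\cH_{k_1}}^{-1}\sup_{h\in\cH}\DP(h).
\]
\end{proposition}
The proof is in Appendix~\ref{app:nec}. No other result depends on it.

\subsection{Convergence Guarantees}\label{sec:conv}
We use the sampling model of \cite{NH25}. Split $\{1,\dots,n\}$ into sets $I_0$
and $I_1$ of sizes $n_0,n_1\ge2$, and put $m:=\min\{n_0,n_1\}$. Let
$X_1,\dots,X_n$ be independent, where $X_i$ has law
$\sum_y p_{y|0}\operatorname{Law}(X\mid S=s,Y=y)$ for $i\in I_s$. For an
encoder $f$, write $k_{ij}(f):=k(f(X_i),f(X_j))$, and let $\EO(f)$ be the value
of $\EO$ for $Z=f(X)$. The unbiased estimator of $\EO^2(f)$, denoted by
$\widehat{\mathrm{EO}}{}_k^2$ in \cite{NH25}, is
\begin{equation}\label{eq:U}
 U(f):=\sum_{s=0}^1\binom{n_s}{2}^{-1}
 \sum_{\substack{i,j\in I_s\\ i<j}}k_{ij}(f)
 -\frac{2}{n_0n_1}\sum_{i\in I_0,\ j\in I_1}k_{ij}(f).
\end{equation}

\begin{assumption}\label{ass}
The class $\cF$ of encoders $f:\cX\to\cZ\subseteq\RR^d$ is separable in the
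supremum norm. The kernel satisfies $\sup_zk(z,z)\le\nu$, and $k(\cdot,z)$ is
$l$-Lipschitz for every $z$.
\end{assumption}
Finite covering numbers, which are assumed in \cite{NH25}, imply separability.

\begin{definition}[Expected Gaussian Complexity]
With $\xi_1,\dots,\xi_n$ standard Gaussian vectors in $\RR^d$, independent of
one another and of the sample, put
$G:=\EE\sup_{f\in\cF}\sum_{i=1}^n\langle\xi_i,f(X_i)\rangle$.
\end{definition}

Call a set of $m$ disjoint pairs from $\{1,\dots,n\}$ a \emph{matching}. For a
pair $e=\{i,j\}$, define
\[
 t_e(f):=\pm\frac4m\,k_{ij}(f),
\]
with the plus sign if $i$ and $j$ belong to the same group and the minus sign
otherwise.

\begin{lemma}[Matching Representation]\label{lem:match}
There is a probability distribution $(w_M)$ on matchings, depending only on
$I_0$ and $I_1$, such that $U(f)=\sum_M w_M\sum_{e\in M}t_e(f)$ for every $f$
and every sample.
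\end{lemma}
The proof is in Appendix~\ref{app:match}.

\begin{theorem}[Uniform Concentration]\label{thm:uniform}
Under Assumption~\ref{ass}, for every $\delta\in(0,1)$, with probability at
least $1-\delta$,
\[
 \sup_{f\in\cF}\big|U(f)-\EO^2(f)\big|
 \le 4\sqrt2\,\nu\sqrt{\frac{\log(2/\delta)}{m}}+8\sqrt\pi\,\frac{lG}{m}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:uniform}.

In our notation, the right-hand side of \cite[Theorem 2.10]{NH25} is
\[
 8\sqrt{\frac nm}\;\nu\sqrt{\frac{\log(2/\delta)}{m}}
 +2\sqrt{2\pi}\Big(1+\frac nm\Big)\frac{lG}{m}.
\]
Since $n\ge2m$, its coefficients are at least $8\sqrt2$ and $6\sqrt{2\pi}$.
Both exceed ours, so Theorem~\ref{thm:uniform} implies that result for all
sample sizes.

\section{Conclusion}
The trade-off among $\DP$, $\EO$, and $\DC$ follows from one triangle
inequality and one bounded test function. The uniform error bound follows from
the theory of independent sums once the estimator is averaged over matchings.
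Besides being shorter, these proofs remove the auxiliary kernels from the
trade-off, repair the constant in its kernel form, and free the error bound
from the imbalance ratio $n/m$.

\appendix
\section{Appendix}
We list the standard facts that are used, and then prove the results in the
order in which they were stated.

\subsection{Preliminary: Standard Tools}
The trade-off \eqref{eq:main} needs nothing from this subsection. Elsewhere we
use two facts about bounded kernels \cite{aronszajn,sri}.
\begin{itemize}
\item[(K1)] If $a\in\cH_{k_1}$ and $b\in\cH_{k_2}$, then
$(u,y)\mapsto a(u)b(y)$ lies in $\cH_{k_1\otimes k_2}$ and has norm
$\|a\|_{\cH_{k_1}}\|b\|_{\cH_{k_2}}$.
\item[(K2)] For a finite signed measure $\rho$,
$\|\rho\|_k^2=\iint k\,d\rho\,d\rho$. In particular, taking expectations in
\eqref{eq:U} gives $\EE U(f)=\EO^2(f)$.
\end{itemize}
Theorem~\ref{thm:uniform} uses three inequalities, in which $f$ ranges over a
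countable set.
\begin{itemize}
\item[(P1)] {\bf Symmetrization} \cite{LT}. If $t_1,\dots,t_m$ are independent,
uniformly bounded processes, and $g_1,\dots,g_m$ are standard normal variables
independent of them and of one another, then
\[
 \EE\sup_f\sum_e\big(t_e(f)-\EE t_e(f)\big)
 \le\sqrt{2\pi}\;\EE\sup_f\sum_e g_e\,t_e(f).
\]
Identical distributions are not required. The constant is the factor $2$ for
inserting random signs, divided by $\EE|g_e|=\sqrt{2/\pi}$.
\item[(P2)] {\bf Sudakov--Fernique comparison} \cite[Theorem 13.3]{BLM}. If
centered Gaussian processes satisfy
$\EE(V_f-V_{f'})^2\le\EE(W_f-W_{f'})^2$ for all $f,f'$, then
$\EE\sup_fV_f\le\EE\sup_fW_f$.
\item[(P3)] {\bf Bounded differences} \cite[Theorem 6.2 and its proof]{BLM}. If
$\Psi$ is a function of $m$ independent variables and changes by at most $c$
when one of them is changed, then
$\EE e^{\lambda(\Psi-\EE\Psi)}\le e^{\lambda^2mc^2/8}$ for all $\lambda>0$.
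\end{itemize}

\subsection{Proof of Theorem~\ref{thm:eo}}\label{app:eo}
\begin{proof}
For $h=\frac12+g/(2\sqrt\nu)$ we have
$\DP(h)=(2\sqrt\nu)^{-1}|\int g\,d(P_0-P_1)|$. The supremum over $g$ gives the
first claim.

By total probability, the first mixture in the definition of $\EO$ is $P_0$.
Call the second one $Q$. Both $Q$ and $P_1$ are mixtures of $P_1^0$ and
$P_1^1$, so $Q-P_1=(p_{0|0}-p_{0|1})(P_1^0-P_1^1)$. Thus
\[
 \|P_0-Q\|_k=\EO,\qquad \|Q-P_1\|_k=\Delta\beta,
\]
and the triangle inequality gives both bounds. They coincide if $Y\Perp S$,
since then $\Delta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal}}\label{app:cal}
\begin{proof}
Write $(u,y)$ for a point of $[0,1]\times\{0,1\}$. Since $\int dR_h=0$ and
$|u-\frac12|\le\frac12$,
\[
 \DP(h)=\Big|\int\big(u-\tfrac12\big)\,dR_h\Big|
 \le\tfrac12\int d|R_h|=2\,\DC(h).
\]
This is \eqref{eq:direct}. By \eqref{eq:cs}, functions in the unit ball of
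$\cH_{k_1\otimes k_2}$ are bounded by $\sqrt{\nu_1\nu_2}$, so the same estimate
gives $\|R_h\|_{k_1\otimes k_2}\le4\sqrt{\nu_1\nu_2}\,\DC(h)$. If
$\kappa<\infty$, then (K1) applied to $u=\id(u)\one(y)$ gives
$\DP(h)=|\int u\,dR_h|\le\kappa\|\id\|_{\cH_{k_1}}\|R_h\|_{k_1\otimes k_2}$.
If $\kappa=\infty$, the last member of \eqref{eq:chain} is zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}
\begin{proof}
Let $K$ be the $2\times2$ Gram matrix of $k_2$, so that $\cH_{k_2}$ is the
range of $K$. There is $v\in\RR^2$ with $v_0+v_1=1$ and $v^\top Kv<1$. Indeed,
if $\one=K\alpha$, then $\kappa^2=\alpha^\top K\alpha=\alpha_0+\alpha_1$, and
$v=\alpha/\kappa^2$ works. Otherwise $\one$ is not orthogonal to $\ker K$, and
we take $v\in\ker K$.

Choose $\eta>0$ with $\theta:=(1+\eta)\,v^\top Kv<1$, and put
$k_1(u,u'):=uu'+\eta\,e^{-(u-u')^2/2}$. The Gaussian summand makes $k_1$
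characteristic. The function $\id$ has norm $1$ for the kernel $uu'$, and
adding a kernel cannot increase an RKHS norm \cite{aronszajn}, so
$\|\id\|_{\cH_{k_1}}\le1$. By (K2) and $1-e^{-x}\le x$, point masses satisfy
$\|\delta_u-\delta_{u'}\|_{k_1}^2\le(1+\eta)(u-u')^2$.

Take $z_0\ne z_1$ in $\cZ$, let $S$ be uniform, and for small $\varepsilon>0$
set
\[
 \Pr(Z=z_a,\,Y=y\mid S=s):=\tfrac14+\tfrac12(-1)^{a+s}\varepsilon v_y,
 \qquad a,y,s\in\{0,1\}.
\]
Then $R_h=\varepsilon(\delta_{h(z_0)}-\delta_{h(z_1)})\otimes v$ and
$\DP(h)=\varepsilon|h(z_0)-h(z_1)|$. By (K2),
$\|R_h\|_{k_1\otimes k_2}\le\sqrt\theta\,\DP(h)$ for every $h$. Also
$\sup_{h\in\cH}\DP(h)>0$ by Theorem~\ref{thm:eo}, because $P_0\ne P_1$ and $k$
is characteristic. The claim follows from
$\sqrt\theta<1\le\|\id\|_{\cH_{k_1}}^{-1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}
\begin{proof}
Let $A\in\{\lfloor m/4\rfloor,\lceil m/4\rceil\}$ be random with mean $m/4$.
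Since $m\ge2$, we have $2A\le m$. Independently draw a uniformly random ordered
list of $m$ distinct indices from each group. Within each list, pair the first
$2A$ entries consecutively. Pair the remaining $m-2A$ entries of one list with
those of the other, in order.

The result is a matching. On average it has $m/4$ pairs inside each group and
$m/2$ pairs across the groups. By symmetry, a given pair inside $I_s$ occurs
with probability $\frac m4\binom{n_s}{2}^{-1}$, and a given cross pair occurs
with probability $\frac{m}{2n_0n_1}$. Multiplying by $\pm4/m$ gives the
coefficients in \eqref{eq:U}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\begin{proof}
All quantities under the suprema are continuous in $f$ for the supremum norm,
so we may take $\cF$ countable. We may also assume $G<\infty$.

\medskip\noindent{\bf One matching.}
Fix $M$ and put $\Phi_M:=\sup_f\sum_{e\in M}(t_e(f)-\EE t_e(f))$. The pairs of
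$M$ are disjoint, so the processes $t_e$ are independent. Disjointness and the
Lipschitz property of $k$ in each argument also give, with
$d_i:=\|f(X_i)-f'(X_i)\|$,
\[
 \sum_{e\in M}\big(t_e(f)-t_e(f')\big)^2
 \le\frac{16\,l^2}{m^2}\sum_{\{i,j\}\in M}(d_i+d_j)^2
 \le\frac{32\,l^2}{m^2}\sum_{i=1}^nd_i^2 .
\]
Apply (P1), and then (P2) conditionally on the sample:
\[
 \EE\Phi_M\le\sqrt{2\pi}\;\EE\sup_f\sum_{e\in M}g_e\,t_e(f)
 \le\sqrt{2\pi}\,\frac{\sqrt{32}\,l}{m}\,G=8\sqrt\pi\,\frac{lG}{m}=:B .
\]
Since $|k|\le\nu$, changing the observations in one pair changes $\Phi_M$ by at
most $8\nu/m$. Hence (P3) gives
$\EE e^{\lambda(\Phi_M-B)}\le e^{8\lambda^2\nu^2/m}$ for all $\lambda>0$.

\medskip\noindent{\bf Averaging.}
Put $\Phi:=\sup_f(U(f)-\EE U(f))$. Lemma~\ref{lem:match} gives
$\Phi\le\sum_Mw_M\Phi_M$, so by convexity
\[
 \EE e^{\lambda(\Phi-B)}\le\sum_Mw_M\,\EE e^{\lambda(\Phi_M-B)}
 \le e^{8\lambda^2\nu^2/m}.
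\]
Take $r=\nu\sqrt{32\log(2/\delta)/m}$ and $\lambda=mr/(16\nu^2)$. Markov's
inequality yields
\[
 \Pr(\Phi>B+r)\le e^{-mr^2/(32\nu^2)}=\delta/2 .
\]
The same argument with $-t_e$ in place of $t_e$ bounds
$\sup_f(\EE U(f)-U(f))$. Since $\EE U(f)=\EO^2(f)$, a union bound finishes the
proof.
\end{proof}

\end{document}
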